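# Conditionally Tight Bounds for Efficient Exact Learning of Convex Halfspaces on Graphs

Claude

*Autonomous unpublished manuscript*

## Abstract

Thiessen and Gärtner showed that a geodesically convex halfspace of an $n$-vertex graph can be identified with $h+\lceil\log d\rceil+w$ queries. Here $h$ is the minimum hull set size, $d$ is the diameter, and $w$ is their bound on the queries needed once a cut edge is known. Their learner needs a minimum hull set, which is NP-hard to find. We study by how much the bound grows for efficient learners that never err, and identify the factor
$$\rho(n,w)=\frac{w+\log n}{\log(2+w/\log n)}.$$
On every weighted graph, $\mathcal O(h\rho+w)$ expected queries suffice in expected quasi-polynomial time. The time is polynomial if $w\le 2^{\mathcal O(\sqrt{\log n})}$. Conversely, a loss of $\Omega(\rho)$ is unavoidable even on unweighted graphs. We prove this for polynomial time and polylogarithmic $w$ unless $\mathrm{NP}\subseteq\mathrm{BPP}$. We also prove it for quasi-polynomial time and $w\le2^{(\log n)^{1-\varepsilon}}$ unless NP has randomised quasi-polynomial algorithms. Under the latter assumption, $h$ cannot be approximated within $2^{(\log n)^{1-\varepsilon}}$.

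## 1 Introduction

We study the query complexity of learning graph halfspaces when computation is limited. The vertices of a known graph are split into two classes, each containing all shortest paths between its members. The learner must recover the split by asking for few labels. Thiessen and Gärtner [2021, Theorem 5] do so in three steps. They query a minimum hull set, locate a cut edge by binary search, and query at most $w$ further vertices. The costs add up to $h+\lceil\log d\rceil+w$.

Only the first step is computationally hard. Any hull set can replace the minimum one, but the guarantee in terms of $h$ is then lost. Bressan et al. [2025] point to this obstacle, noting that the minimum hull set problem is APX-hard and has no known approximation algorithm. This hardness does not settle the learning problem, because a learner need not find a hull set. It only has to find out whether both labels occur.

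We show that hull sets can indeed be avoided, but at the price of turning the sum into a product. A deterministic polynomial-time learner needs $\mathcal O(h(w+\log n))$ queries (Proposition 2). A zero-error randomised learner improves this to $\mathcal O(h\rho+w)$ in quasi-polynomial time (Theorem 4). Our main result is a matching lower bound on the factor $\rho$ (Theorem 5). It applies to learners that never err, under the complexity assumptions and ranges of $w$ given in the abstract. Table 1 lists three special cases.

Section 2 fixes the notation and Section 3 presents the bounds. We relate them to earlier work in Section 4 and close with open problems. The longer proofs are given in full in the supplementary material.

Table 1: Optimal worst-case factor lost against $h+\lceil\log d\rceil+w$ by learners that never err, for fixed $\delta,\varepsilon\in(0,1)$.

| bound on $w$ | time | factor | lower bound assumes |
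|---|---|---|---|
| $\mathcal O(\log n)$, including $0$ | polynomial | $\Theta(\log n)$ | $\mathrm{NP}\not\subseteq\mathrm{BPP}$ |
| from $(\log n)^{1+\delta}$ to $(\log n)^{\mathcal O(1)}$ | polynomial | $\Theta(w/\log w)$ | $\mathrm{NP}\not\subseteq\mathrm{BPP}$ |
| from $(\log n)^{1+\delta}$ to $2^{(\log n)^{1-\varepsilon}}$ | quasi-polynomial | $\Theta(w/\log w)$ | $\mathrm{NP}\not\subseteq\mathrm{BPTIME}(2^{\mathrm{polylog}\,n})$ |

## 2 Convexity spaces

Graphs $G=(V,E)$ are undirected and connected, with $n\ge2$ vertices. Edges may carry positive rational weights, and $\log$ has base 2. The *interval* $I(u,v)$ consists of the vertices on shortest $u$-$v$-paths. A set is *convex* if it contains the interval between any two of its members. It is a *halfspace* if its complement is convex too.

The *convex hull* $\sigma(X)$ is the smallest convex superset of $X$. We call $X$ a *hull set* if $\sigma(X)=V$, and write $h(G)$ for the minimum size of one. The *diameter* $d(G)$ is the largest number of edges on a shortest path.

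The *ray* $a/b$ is the set $\{v\mid a\in I(b,v)\}$. Following Thiessen and Gärtner [2021], define for an edge $\{a,b\}$
$$\hat W_{ab}=V\setminus(\sigma(a/b)\cup\sigma(b/a)),$$
$$W^*_{ab}=\{v\in\hat W_{ab}\mid \text{no }u\in\hat W_{ab}\setminus\{v\}\text{ lies in }I(a,v)\cap I(b,v)\}.$$
Let $w(G)=\max_{\{a,b\}\in E}|W^*_{ab}|$. Their bound on the deterministic query complexity is
$$\mathrm{qc}(G)\le B(G):=h(G)+\lceil\log d(G)\rceil+w(G).$$

An *exact learner* receives $G$, queries whether vertices belong to an unknown halfspace, and always outputs that halfspace. The empty set and $V$ are allowed as targets. The learner may be randomised, in which case we measure queries and time in expectation.

The learner's *overhead at $(n,w)$* is the largest ratio of its number of queries to $B(G)$, over all targets and all graphs with at most $n$ vertices and $w(G)\le w$. With unlimited time, overhead at most $1$ is achievable. Note that $\rho(n,w)\ge\log n$ and that $\rho$ is increasing in both arguments.

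Finally, let $\mathrm{hit}(G)$ be the minimum size of a set meeting every non-empty halfspace. No hull set lies in a proper convex subset, so $\mathrm{hit}(G)\le h(G)$. On the empty target, an exact learner makes at least $\mathrm{hit}(G)$ queries in every run. Otherwise some non-empty halfspace would give the same answers.

## 3 Efficient active learning of halfspaces on graphs

We first derive two upper bounds. We then show that the second cannot be improved in the stated ranges, and draw consequences for computing $h(G)$.

### 3.1 Upper bounds on the query complexity

We replace hull sets by a weaker notion that treats each possible cut edge separately. Call an oriented edge $ab$ *live* if $\sigma(a/b)\cap\sigma(b/a)=\emptyset$. For $v\in\hat W_{ab}$, let $r(v)$ be a vertex of $\hat W_{ab}\cap I(a,v)\cap I(b,v)$ closest to $a$. Then $r(v)\in W^*_{ab}$, because $I(a,r(v))\cap I(b,r(v))\subseteq I(a,v)\cap I(b,v)$.

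The *cells* of a live edge $ab$ are $\sigma(a/b)$ and the non-empty fibres of $r$. There are at most $w(G)+1$ cells, and they partition $V\setminus\sigma(b/a)$.

Let $\mathrm{cl}_{ab}(X)$ be the smallest convex superset of $X\cup\sigma(b/a)$ that contains every cell it meets. It is computable in polynomial time. We say that $X$ *refutes* $ab$ if $\mathrm{cl}_{ab}(X)=V$. A *certificate* is a non-empty set that refutes all live edges. Every hull set is a certificate.

**Lemma 1.** *Given a certificate $X$, the target can be identified in polynomial time with $|X|+\lceil\log d(G)\rceil+w(G)$ queries.*

*Proof.* Let $C\notin\{\emptyset,V\}$ be a halfspace, and take any edge with $a\in C$ and $b\notin C$. Convexity of both sides gives $\sigma(a/b)\subseteq C$ and $\sigma(b/a)\cap C=\emptyset$, so $ab$ is live. Each $v\in\hat W_{ab}$ shares its label with $a$ or $b$, and hence with $r(v)$. Thus $C$ is a union of cells. If $X$ missed $C$, we would have $\mathrm{cl}_{ab}(X)\subseteq V\setminus C$. So $X$ meets $C$, and likewise its complement.

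Now query $X$. If all answers agree, the labelling is constant. Otherwise, binary search on a shortest path finds a cut edge $ab$, and the labels of $W^*_{ab}$ determine all others. $\square$

A greedy rule with exponential weights already finds a reasonably small certificate.

**Proposition 2.** *A deterministic polynomial-time exact learner uses $\mathcal O(h(G)(w(G)+\log n))$ queries on every weighted graph $G$.*

*Proof.* Let $\Phi(X)=\sum 2^{c_{ab}}$. The sum ranges over the unrefuted live edges, and $c_{ab}\ge1$ counts the cells outside $\mathrm{cl}_{ab}(X)$. Start with any vertex and repeatedly add the vertex that decreases $\Phi$ most.

A minimum hull set has a vertex outside each of these closures. One of its vertices therefore lies outside the closures that account for a $1/h(G)$ share of $\Phi$. Adding it at least halves their terms. So each step multiplies $\Phi$ by at most $1-1/(2h(G))$. Initially $\Phi\le n^22^{w(G)+1}$, and $\Phi\ge2$ until $X$ is a certificate. Lemma 1 completes the proof. $\square$

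To do better, we distinguish two ways in which a hull set can refute an edge. If it meets many of the remaining cells, we can remove cells quickly. If it meets only a few, we can afford to list all candidates for this small set of cells.

Fix an integer $t\ge1$. The linear program $\mathrm{LP}(X)$ has non-negative variables and minimises $\sum_{v\in V} y_v$. Write $y(S)=\sum_{v\in S}y_v$. For each unrefuted live edge $ab$, the constraints are
$$\sum_{T\ni S}\mu_{ab,T}\le y(S),\qquad \xi_{ab,S}\le\min\{1,y(S)\},\qquad \sum_T\mu_{ab,T}+\frac1t\sum_S\xi_{ab,S}\ge1 .$$
Here $S$ ranges over the cells outside $\mathrm{cl}_{ab}(X)$. The index $T$ ranges over the sets of at most $t$ such cells for which $X\cup\bigcup T$ refutes $ab$.

The optimum is at most $h(G)$. To see this, let $y$ indicate a minimum hull set. The outside cells that it meets either form an admissible $T$ or number more than $t$.

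---

**Algorithm 1:** Computing a certificate

**Input:** graph $G$ with $q\ge e^3\eta$, where $q=w(G)+1$ and $\eta=\ln(4n^2)$

1. Set $t:=\lfloor\frac13\ln(q/\eta)\rfloor$, $J:=\lceil12q/t\rceil$, $X:=\{\text{any vertex}\}$, and $Y:=0\in\mathbb R^V$.
2. Repeat $2J$ times: compute an optimal $y$ for $\mathrm{LP}(X)$, set $Y:=Y+y$, and add each $v$ to $X$ independently with probability $1-e^{-y_v}$.
3. Add each $v$ to $X$ independently with probability $1-e^{-2Y_v}$.
4. If $X$ is a certificate, return it. Otherwise restart.

---

The analysis of line 3 rests on the following inequality.

**Lemma 3.** *Let $\mu$ be a distribution on subsets of $\{1,\dots,q\}$ of size at most $t$, with marginals $\mu_i$, and let $J\ge1$ be an integer. Select each $i$ independently with probability at least $1-e^{-J\mu_i}$. The probability that no set in the support of $\mu$ is selected entirely is at most $\exp(-Je^{-q/J-t})$.*

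**Theorem 4.** *There is a randomised exact learner that uses $\mathcal O(h(G)\rho(n,w)+w)$ expected queries on every weighted graph $G$, where $w=w(G)$. Its expected time is $(w+2)^{\mathcal O(\log(w+2))}$ times a polynomial in the input size. In particular, its overhead is $\mathcal O(\rho(n,w))$.*

### 3.2 Lower bounds under complexity assumptions

We now come to our main result.

**Theorem 5.** *There is an absolute constant $c>0$ such that the following holds for every non-negative integer function $\omega(n)$ computable in time $\mathrm{poly}(n)$.*

- *(a) Suppose $\omega(n)\le(\log n)^{\mathcal O(1)}$ and $\mathrm{NP}\not\subseteq\mathrm{BPP}$. Then every polynomial-time exact learner has overhead greater than $c\,\rho(n,\omega(n))$ at $(n,\omega(n))$ for infinitely many $n$.*
- *(b) Suppose $\omega(n)\le2^{(\log n)^{1-\varepsilon}}$ for some $\varepsilon\in(0,1)$, and $\mathrm{NP}\not\subseteq\mathrm{BPTIME}(2^{\mathrm{polylog}\,n})$. Then the same holds for every quasi-polynomial-time exact learner.*

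*Both statements remain true when only unweighted graphs are considered. For $\omega=0$, they remain true for partial cubes, that is, isometric subgraphs of hypercubes.*

The difficulty is that the graph must encode a large hard instance while every single edge has a small set $W^*_{ab}$. We therefore build it from many copies of one small graph.

**Definition 6.** *A test consists of an unweighted graph $\Gamma$ with a root $o$, a list $\tau_1,\dots,\tau_R$ of $2k$-tuples of vertices, and a shortest $o$-$\ell$-path $P_\ell$ for each entry $\ell$ of a tuple. We set $P_o=\{o\}$ and require:*

- *(T1) For each $r$, the entries of $\tau_r$ together with $o$ form a hull set of $\Gamma$.*
- *(T2) If $D=\alpha/\beta$ for an edge $\{\alpha,\beta\}$ and $o\notin D$, then $\sigma(D)$ avoids $o$ and every $P_\ell$ with $\ell\notin D$.*

*A draw at position $i$ is the $i$-th entry of a uniformly random tuple. The test is $(L,\lambda)$-resistant if the following holds for every fixed sequence of at most $kL$ positions. After independent draws at these positions, with probability at least $2^{-\lambda}$ some non-empty halfspace of $\Gamma$ avoids $o$ and all drawn vertices.*

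Thus $2k$ coordinated vertices generate $\Gamma$ from its root, while $kL$ uncoordinated ones may miss a halfspace.

**Lemma 7.** *The following tests exist and can be constructed in time polynomial in their size.*

1. *The edge test has $\Gamma=K_2$, $k=1$, and $R=2$. It is $(\lambda,\lambda)$-resistant for every $\lambda$.*
2. *For integers $k\ge2$ and $L\ge1$, the tree test has $|V(\Gamma)|\le24kL$ and $R=2L$. It is $(L,4L/2^k)$-resistant.*

Next we combine $M$ copies of a test inside the Cartesian power $\Gamma^M$, keeping only polynomially many vertices. The *support* of $y\in V(\Gamma)^M$ is $\{j\mid y_j\ne o\}$.

Let $(\varphi(x))_{x\in U}$ be vectors whose coordinates are entries of tuples or $o$. We call this family *linear* if, for $x\ne x'$, the supports of $\varphi(x)$ and $\varphi(x')$ share at most one coordinate. Its *wing graph* is the subgraph of $\Gamma^M$ induced by the following vertices.

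- The *base vertices* $\langle j,\gamma\rangle$ have $\gamma\in V(\Gamma)$ in coordinate $j$ and $o$ elsewhere. They include the *origin* $(o,\dots,o)$.
- The *wing* of $x$ consists of all $y$ with three properties. First, $y_j\in P_{\varphi_j(x)}$ for all $j$. Second, the support of $y$ consists of consecutive members of the increasingly ordered support of $\varphi(x)$. Third, $y$ agrees with $\varphi(x)$ on its own support, except possibly in the first and last coordinate of that support.

By linearity, every vertex that is not a base vertex lies in exactly one wing.

**Lemma 8.** *The wing graph $G$ of a linear family has the following properties.*

1. *It is isometric in $\Gamma^M$. Hence $y\in I(a,b)$ if and only if $y_j\in I(a_j,b_j)$ for all $j$, and $\{y\mid y_j\in C\}$ is convex whenever $C$ is convex in $\Gamma$.*
2. *Each vertex $y$ other than the origin lies in the convex hull of the vertices $\langle j,y_j\rangle$ with $j$ in its support.*
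3. *$w(G)\le|V(\Gamma)|-2$.*

The linear families come from *label cover*. An instance is a bipartite multigraph with edge set $\mathcal E$ and no isolated vertices, an alphabet $\Sigma$, and a partial map $\pi_f:\Sigma\to\Sigma$ for each edge $f$. A labelling of the vertices satisfies $f$ if $\pi_f$ maps the label of its left end to the label of its right end. The *value* is the largest fraction of edges satisfied by one labelling.

**Proposition 9.** *Let $\lambda\ge24$ be an integer. Take an $(L,\lambda)$-resistant test and a label cover instance such that $2k,L,R,|V(\Gamma)|,|\mathcal E|,|\Sigma|\le2^\lambda$. In randomised time $2^{\mathcal O(\lambda)}$ one can construct a number $H$ and a wing graph $G$ with at most $2^{50\lambda}$ vertices such that:*

- *if the value is $1$, then $B(G)\le2H$;*
- *if the value is at most $1/(8(kL)^4)$, then $\mathrm{hit}(G)>LH/8$ with probability at least $9/10$.*

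We use two known hardness results.

- **(LC1)** For every constant $C>0$, it is NP-hard to distinguish value $1$ from value at most $(\log s)^{-C}$ on instances of size $s$ with $|\Sigma|\le s$ [Dinur and Steurer, 2014, Corollary 1.4].
- **(LC2)** Given a 3SAT formula of size $s$ and an integer $p\ge1$, one can construct in time $s^{\mathcal O(p)}$ an instance whose value is $1$ if the formula is satisfiable and at most $2^{-p}$ otherwise [Arora et al., 1998, Raz, 1998].

*Proof of Theorem 5.* For a large integer $\lambda$, put $n=2^{50\lambda}$ and $\omega=\omega(n)$. If $\omega<4\lambda$, take the edge test with $L=\lambda$. Its wing graphs are partial cubes. Otherwise take the tree test with
$$k=\lceil\log(\omega/\lambda)\rceil,\qquad L=\lfloor\omega/(24k)\rfloor .$$
Here $2\le k\le\omega/\lambda$, so $L\ge1$. Moreover $4L/2^k\le\lambda$ and $|V(\Gamma)|\le\omega$.

In both cases the test is $(L,\lambda)$-resistant, $kL\le\omega+\lambda$, and its wing graphs have $w(G)\le\omega$. Its parameters are at most $2^\lambda$ for large $\lambda$. We have $\rho(n,\omega)=\mathcal O(\lambda)$ in the first case and $\rho(n,\omega)=\mathcal O(\omega/k)$ in the second. So there is an absolute $c>0$ with $c\,\rho(n,\omega)\le L/160$.

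We need hard instances of size at most $2^\lambda$ whose value is $1$ or at most $1/(8(\omega+\lambda)^4)$. For (a), use (LC1) with large enough $C$ and $\lambda=\lceil\log s\rceil$. For (b), use (LC2) with $\lambda=\lceil(\log s)^{2/\varepsilon}\rceil$ and $p=\lceil\log(8(\omega+\lambda)^4)\rceil=\mathcal O(\lambda^{1-\varepsilon})$. The instance then has size $2^{\mathcal O(\lambda^{1-\varepsilon/2})}\le2^\lambda$. Thus $n$ is polynomial in $s$ in (a), and quasi-polynomial in (b).

Suppose a learner has overhead at most $c\,\rho(n,\omega(n))$ for all large $n$. Build $G$ by Proposition 9 and simulate the learner on the empty target. Accept if it stops within $LH/8$ queries and within ten times its expected time bound.

If the value is $1$, the expected number of queries is at most $LH/80$. By Markov's inequality, we accept with probability at least $4/5$. If the value is small, acceptance requires $\mathrm{hit}(G)\le LH/8$, which has probability at most $1/10$. This contradicts the respective assumption. $\square$

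### 3.3 Computational aspects

The bound $B(G)$ depends only on the unlabelled graph. Our construction also limits how well such a bound can be evaluated.

**Corollary 10.**

1. *Under the hypotheses of either part of Theorem 5, let $f\ge\mathrm{qc}$ be a graph parameter computable in the respective time. For infinitely many $n$, some unweighted graph with at most $n$ vertices and $w(G)\le\omega(n)$ has $f(G)>c\,\rho(n,\omega(n))B(G)$.*
2. *Unless $\mathrm{NP}\subseteq\mathrm{BPP}$, $h(G)$ has no polynomial-time $o(\log n)$-approximation on partial cubes.*
3. *Unless $\mathrm{NP}\subseteq\mathrm{BPTIME}(2^{\mathrm{polylog}\,n})$, $h(G)$ has no polynomial-time $2^{(\log n)^{1-\varepsilon}}$-approximation on unweighted graphs, for any fixed $\varepsilon\in(0,1)$.*

*Proof.* The preceding proof shows that it is hard to distinguish $h(G)\le B(G)\le2H$ from $\min\{h(G),\mathrm{qc}(G)\}\ge\mathrm{hit}(G)>LH/8$. This gives the first claim. For the others, take $\omega=0$ and $\log\omega(n)=\Theta((\log n)^{1-\varepsilon/2})$, respectively. $\square$

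The second claim is tight. In partial cubes, hull sets are exactly the sets meeting all non-empty halfspaces [Albenque and Knauer, 2016], so greedy hitting gives an $\mathcal O(\log n)$-approximation.

## 4 Discussion

**Previous efficient learners** Thiessen and Gärtner [2021] also give a polynomial-time learner based on shortest path covers. Such a cover has at least $n/(d+1)$ paths, even on hypercubes, where $B(G)=\mathcal O(\log\log n)$. Their other alternatives to hull sets require balanced classes or seed queries. For halfspaces defined by induced paths, Bressan et al. [2024, 2025] achieve additive bounds in polynomial time. Theorem 5 rules out the corresponding result for $B(G)$ unless $\mathrm{NP}\subseteq\mathrm{BPP}$.

**Previous hardness of hull sets** Computing $h(G)$ is APX-hard [Coelho et al., 2015] and NP-hard on partial cubes [Albenque and Knauer, 2016]. Corollary 10 gives growing gaps in both settings, under randomised assumptions. The latter paper encodes a covering problem in which each literal occurs at most twice. Our wings allow arbitrarily many occurrences at polynomial cost. Attaching gadgets to a large clique, as the tree test does, follows the hardness proof for convex bipartitions of Artigas et al. [2011].

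**Related covering problems** Finding a certificate is a minimum monotone satisfying assignment problem [Dinur and Safra, 2004]. Hirahara [2022] considers conjunctions of many small monotone formulas and proves hardness within a fixed power of their size. Our agreement argument in Proposition 9 follows the set cover reductions of Lund and Yannakakis [1994] and Feige [1998]. Making an instance linear by random copying and deletion is also a known idea [Guruswami and Lee, 2017, Guruswami and Sandeep, 2020]. These reductions do not concern shortest paths. The tests and wing graphs are what turn them into halfspaces while keeping $w(G)$ small.

**Learners that may err** Exactness is a real restriction in Theorem 5. If $w(G)=\mathcal O(\log n)$, the proof of Lemma 1 lets us list all halfspaces in polynomial time. We can then compute a fractional hitting set of weight at most $h(G)$. For a non-constant labelling, $\mathcal O(h(G)\log(2/\delta))$ samples from it reveal both labels with probability $1-\delta$. In this range, constant error therefore allows constant overhead.

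## 5 Conclusion and future work

Under standard complexity assumptions, efficient exact learners lose a factor of $\Theta(\rho(n,w))$ against the hull set bound, in the ranges of Theorem 5. The upper bound holds for weighted graphs, and the lower bound already holds for unweighted ones.

Three questions remain open. Our lower bound does not reach $w=n^{\Omega(1)}$. Beyond $w=2^{\mathcal O(\sqrt{\log n})}$, we do not know whether overhead $\mathcal O(\rho)$ is possible in polynomial time. Finally, we do not know the overhead of bounded-error learners when $w$ is superlogarithmic.

# Supplementary: Proof details

### Proof of Lemma 3

Ignore all $i$ with $\mu_i=0$. Take sets $T_1,\dots,T_J$ from the support of $\mu$, and let $N_i$ count those containing $i$. For each pair $(i,j)$ with $i\in T_j$, toss an independent coin with success probability $1-e^{-J\mu_i/N_i}$. Some coin of $i$ succeeds with probability at most $1-e^{-J\mu_i}$. We may therefore couple the selection so that it contains every such $i$.

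The events that all coins of $T_j$ succeed are independent. Since $1-e^{-x}\ge x/(1+x)\ge e^{-1/x}$, their probabilities satisfy
$$p_j\ge\exp\Big(-\sum_{i\in T_j}\frac{N_i}{J\mu_i}\Big).$$
If the $T_j$ are drawn independently from $\mu$, the sum in the exponent has expectation
$$\sum_i\frac{\mu_i(1+(J-1)\mu_i)}{J\mu_i}\le\frac qJ+t .$$
By Jensen's inequality, some choice of the $T_j$ has $\sum_jp_j\ge Je^{-q/J-t}$. For this choice, the failure probability is at most $\prod_j(1-p_j)\le\exp(-\sum_jp_j)$. $\square$

### Proof of Theorem 4

If $q<e^3\eta$, Proposition 2 suffices. Otherwise run Algorithm 1. Consider one attempt and fix a live edge $ab$. A round of line 2 that starts with $ab$ unrefuted is *wide* if $\sum_S\xi_{ab,S}\ge t/2$. Otherwise it is *narrow*, and then $\sum_T\mu_{ab,T}\ge1/2$.

*Wide rounds.* Let $Z$ count the cells outside the current closure that are hit in a wide round. Given the past, $Z$ is a sum of independent indicators with mean at least $(1-1/e)t/2$. Hence
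$$\mathbb E[e^{-Z}]\le\exp(-(1-1/e)^2t/2)\le e^{-t/6}.$$
The product of $e^{t/6-Z}$ over the wide rounds is thus a supermartingale and has expectation at most $1$. The values $Z$ sum to at most $q$. If there are at least $J$ wide rounds, the product is at least $e^{Jt/6-q}\ge e^q$. This has probability at most $e^{-q}\le e^{-\eta}$.

*Narrow rounds.* Condition on an outcome of line 2 that leaves $ab$ unrefuted and has fewer than $J$ wide rounds. Choose $J$ narrow rounds, normalise their vectors $\mu_{ab,\cdot}$ to distributions, and average them. The result is a distribution on sets of at most $t$ cells, whose marginals satisfy $J\mu_S\le2Y(S)$.

Line 3 hits the cells independently with probabilities $1-e^{-2Y(S)}$. If it hits all cells of a set in the support, then $ab$ becomes refuted. We have $q/J\le t$ and $J\ge qe^{-t}$. So Lemma 3 bounds the failure probability by $\exp(-qe^{-3t})\le e^{-\eta}$.

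*Size and time.* By a union bound, an attempt fails with probability at most $2n^2e^{-\eta}=1/2$. Its expected size is at most $1+6Jh(G)$, so the returned certificate has expected size at most $2+12Jh(G)$. Moreover $J=\mathcal O(q/\ln(q/\eta))=\mathcal O(\rho(n,w))$. Each linear program has size $\mathrm{poly}(n)(q+1)^t$, with $t\le\ln q$. Lemma 1 gives the learner. $\square$

### Proof of Lemma 7

For the edge test, let $V(\Gamma)=\{o,x\}$ with tuples $(o,x)$ and $(x,o)$. Conditions (T1) and (T2) are immediate. Among at most $\lambda$ draws, all equal $o$ with probability at least $2^{-\lambda}$. The halfspace $\{x\}$ then avoids them.

*Construction of the tree test.* For each $r\le R=2L$, take a path $z_{r,1},\dots,z_{r,2k}$. For $2\le i\le2k$, attach a path $z_{r,i},y_{r,i},x_{r,i}$ with two new vertices. Put $x_{r,1}=z_{r,1}$. Identify all $z_{r,2k}$ into one vertex $z$. This gives a tree $F$ whose leaves are the $x_{r,i}$.

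Give every $v\in V(F)$ a new neighbour $\bar v$, and make these new vertices a clique $\bar F$. Finally, join a new root $o$ to all of $\bar F$ except $\bar z$. The resulting graph $\Gamma$ has $3+4L(6k-3)\le24kL$ vertices. Let $\tau_r=(x_{r,1},\dots,x_{r,2k})$ and $P_\ell=(o,\bar\ell,\ell)$.

*Convex sets.* The neighbours of $o$ form a clique, so $o$ is never an inner vertex of a shortest path. For distinct $u,v\in V(F)$ we have:

- $\mathrm{dist}(u,\bar v)=2$ and $I(u,\bar v)\subseteq\{u,v,\bar u,\bar v\}$.
- $\mathrm{dist}(u,v)=\min\{\mathrm{dist}_F(u,v),3\}$. Every shortest $u$-$v$-path is the tree path or $(u,\bar u,\bar v,v)$.

Also $\mathrm{dist}(v,\gamma)=1+\mathrm{dist}(\bar v,\gamma)$ for all $\gamma\in\bar F\cup\{o\}$, and $I(o,v)=\{o,\bar v,v\}$ for $v\ne z$.

Call $S\subseteq V(F)$ *closed* if it contains the tree path between any two of its vertices at tree distance at most three. For closed $S$, the facts above show that $S\cup\bar S$ is convex. If $z\notin S$, then $S\cup\bar S\cup\{o\}$ is convex too.

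*Condition (T1).* We have $z_{r,i}\in I(z_{r,i-1},x_{r,i})$, so the hull of $\tau_r$ contains $z$. Next, $\bar F\subseteq I(o,z)$. Finally, $v\in I(u,\bar v)$ for every tree edge $\{u,v\}$, which generates all of $F$.

*Condition (T2).* Let $D=\alpha/\beta$ avoid $o$. We claim that $\bar v\in D$ implies $v\in D$.

- If $\alpha,\beta\in\bar F\cup\{o\}$, both distances grow by one when we pass from $\bar v$ to $v$.
- If $\alpha\in V(F)$, then $\mathrm{dist}(\bar v,\alpha)<\mathrm{dist}(\bar v,\beta)\le2$ forces $\alpha=v$.
- The remaining case is $\alpha=\bar\beta$. It gives $o\in D$ and is excluded.

Let $T$ be the vertex set of the smallest subtree containing $D\cap V(F)$. By the claim, $D$ lies in the convex set $T\cup\bar T$, which avoids $o$. A leaf of $F$ belongs to $T$ only if it belongs to $D$. This proves (T2).

*A halfspace avoiding the draws.* Suppose that for every $r$ some $x_{r,i}$ with $i\le2k-1$ is not drawn, and let $i_r$ be the least such $i$. Let $S$ consist of the drawn leaves and all $z_{r,i}$ and $y_{r,i}$ with $i<i_r$. Its complement $T$ in $F$ is a subtree containing $z$.

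The components of $S$ are the subtrees hanging from the vertices $z_{r,i_r-1}$ with $i_r\ge2$, and single leaves $x_{r,i}$ with $i>i_r$. Each has tree distance at least two from $z$. So components with different $r$ are at least four apart. Components with the same $r$ are also at least four apart, because the attached paths have length two. Hence $S$ is closed, and $T\cup\bar T$ is the required halfspace.

*Its probability.* Among at most $kL$ draws, fewer than $k$ positions receive more than $L$ draws. So we can fix $k$ positions below $2k$ that receive at most $L$ draws each. It suffices that no index $r$ is drawn at all $k$ of them.

Let $Z$ be the set of indices drawn at each of the first $k-1$ of these positions. Then $|Z|\le R/2$ and $\mathbb E|Z|\le R2^{1-k}=4L/2^k$. Given $Z$, the last position misses $Z$ with probability at least $(1-|Z|/R)^L\ge2^{-|Z|}$. Here we used $1-x\ge4^{-x}$ on $[0,1/2]$. Jensen's inequality gives the bound $2^{-4L/2^k}$. $\square$

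### Proof of Lemma 8

*Part 1.* Within a wing, write $y'\le y$ if each $y'_j$ is at most as far from $o$ as $y_j$. Suppose $y'\le y$ and $y'\ne y$. Then they differ in the first or last coordinate of the support of $y$. Moving this coordinate one step towards $o$ gives a wing vertex that is still at least $y'$. Repeating this connects $y$ to $y'$ by a path that is shortest in $\Gamma^M$.

Each wing is closed under coordinatewise minima. Two vertices of one wing are therefore joined through their minimum by a path that is shortest in $\Gamma^M$.

Any other two vertices $y,y'$ share at most one support coordinate. If they share none, connect them through the origin. If they share $j$, descend from $y$ to $\langle j,y_j\rangle$, follow a shortest path of base vertices to $\langle j,y'_j\rangle$, and ascend to $y'$. In both cases every coordinate follows a shortest path of $\Gamma$.

*Part 2.* Let $y$ have at least two support coordinates. Resetting the first or the last of them to $o$ gives two wing vertices whose interval contains $y$. The claim follows by induction on the support size.

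*Part 3.* Let the edge $\{a,b\}$ change coordinate $j$, and put $\alpha=a_j$ and $\beta=b_j$. By Part 1, $a/b=\{y\mid y_j\in\alpha/\beta\}$, and likewise for $b/a$. Take $y\in W^*_{ab}$ and put $y'=\langle j,y_j\rangle$. We show that $y'\in I(a,y)\cap I(b,y)$ and $y'\in\hat W_{ab}$. This forces $y=y'$, and the bound follows since $y_j\notin\{\alpha,\beta\}$.

For the first assertion, it suffices that no $i\ne j$ has both $a_i\ne o$ and $y_i\ne o$. Suppose such an $i$ exists. One of $a,b$ has both $i$ and $j$ in its support, so it lies in the wing of some $x$. By linearity, each of $a,b,y$ lies in this wing or has $o$ in coordinate $j$. Thus $\alpha,\beta,y_j$ all lie on the shortest path $P_{\varphi_j(x)}$. Then $y_j\in(\alpha/\beta)\cup(\beta/\alpha)$, contradicting $y\in\hat W_{ab}$.

For the second assertion, suppose by symmetry that $y'\in\sigma(a/b)$. Put $D=\alpha/\beta$. Part 1 gives $y_j\in\sigma(D)$.

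- If $o\in D$, all $\langle i,y_i\rangle$ with $i\ne j$ lie in $a/b$. Part 2 then gives $y\in\sigma(a/b)$.
- If $o\notin D$, then $y_j\ne o$ by (T2). As $y\ne y'$, the vertex $y$ lies in the wing of some $x$. The path $P_{\varphi_j(x)}$ meets $\sigma(D)$, so (T2) gives $\varphi(x)\in a/b$. Hence $y\in I(y',\varphi(x))\subseteq\sigma(a/b)$.

Both cases contradict $y\in\hat W_{ab}$. $\square$

### Proof of Proposition 9

*Construction.* Put $m=2^\lambda$, $K=m^{10}$, $M=32m^{14}$, and $H=2kK|\mathcal E|$. Let $U$ consist of all tuples $(u,\alpha,i,\kappa)$, where $u$ is a left vertex, $\alpha\in\Sigma$, $1\le i\le2k$, and $1\le\kappa\le K\deg(u)$. Then $|U|\le m^{13}$ and $LH\le m^{13}$.

Generate each of the $M$ coordinates $j$ independently as follows.

1. Choose a right vertex $v$ with probability proportional to its degree. Choose independent uniform edges $f_1,\dots,f_{2k}$ at $v$, with left ends $u_1,\dots,u_{2k}$.
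2. For each $i$ and $\alpha$, *pick* one element $(u_i,\alpha,i,\kappa)$ with an independent uniform $\kappa$.
3. Choose a uniform map $g:\Sigma\to\{1,\dots,R\}$. For the element $x$ picked for $(i,\alpha)$, let $\varphi_j(x)$ be the $i$-th entry of $\tau_{g(\pi_{f_i}(\alpha))}$. If $\pi_{f_i}(\alpha)$ is undefined, or $x$ was not picked, set $\varphi_j(x)=o$.

Two coordinates *clash* if they pick at least two common elements. Delete the later coordinate of every clashing pair. The remaining family is linear, and $G$ is its wing graph.

A wing vertex is determined by its first and last support coordinates and their values. So $G$ has at most $Mm+|U|M^2m^2\le m^{50}$ vertices.

A coordinate picks at most $m^2$ elements. Another coordinate picks any given two of them with probability at most $K^{-2}$. The expected number of clashing pairs is therefore at most $M^2m^4/K^2=2^{10}m^{12}$. Except with probability $2^{10}/m$, at most $m^{13}$ coordinates are deleted.

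*Value 1.* Fix a satisfying labelling. Let $X$ be the set of the $H$ elements $(u,\alpha,i,\kappa)$ in which $\alpha$ is the label of $u$. For every remaining coordinate $j$, the set $\varphi_j(X)$ contains all entries of one tuple. Each $\langle j,\varphi_j(x)\rangle$ lies between the origin and $\varphi(x)$.

By (T1), the hull of $\varphi(X)$ and the origin contains all base vertices. By Lemma 8, it contains all vertices. Hence $B(G)\le H+1+50\lambda+m\le2H$.

*Small value.* Fix $X\subseteq U$ with $|X|\le LH/8$. Call coordinate $j$ *open for $X$* if a non-empty halfspace of $\Gamma$ avoids $o$ and $\varphi_j(X)$. We show that a random coordinate is open with probability at least $1/(2m)$.

Let $\Lambda_i$ be the set of labels $\alpha$ for which the element picked for $(i,\alpha)$ lies in $X$. Every element of $U$ is picked with probability $1/(K|\mathcal E|)=2k/H$. Thus $\mathbb E\sum_i|\Lambda_i|\le kL/4$, and $\sum_i|\Lambda_i|\le kL$ holds with probability at least $3/4$.

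For $i\ne i'$, let $p$ be the probability that $|\Lambda_i|,|\Lambda_{i'}|\le kL$ and that $\pi_{f_i}(\Lambda_i)$ meets $\pi_{f_{i'}}(\Lambda_{i'})$. Consider the following random labelling, with independent choices at all vertices.

- Each left vertex samples its list as for position $i$ and takes a uniform member.
- Each right vertex chooses a uniform incident edge $f$, samples the list of its left end as for position $i'$, and applies $\pi_f$ to a uniform member.

Empty lists and undefined values give arbitrary labels. For a uniformly random edge, the two edges and two lists involved are distributed as $(f_i,\Lambda_i,f_{i'},\Lambda_{i'})$. The edge is therefore satisfied with probability at least $p/(kL)^2$. The bound on the value gives $p\le1/(8(kL)^2)$.

There are at most $2k^2$ pairs of positions. So with probability at least $1/2$, the sets $\pi_{f_i}(\Lambda_i)$ are pairwise disjoint and have total size at most $kL$. The values of $g$ on them are then independent and uniform. Apart from $o$, the set $\varphi_j(X)$ thus consists of at most $kL$ independent draws. Resistance gives the claimed probability $1/(2m)$.

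By the Chernoff bound, at least $8m^{13}$ of the $M$ coordinates are open for $X$, except with probability $\exp(-2m^{13})$. Take a union bound over the at most $2^{m^{13}}$ sets $X$ and account for the deletions. With probability at least $9/10$, every $X$ with $|X|\le LH/8$ has at least $7m^{13}$ remaining open coordinates.

Assume this event, and let $Q\subseteq V(G)$ have size at most $LH/8$. Let $X$ consist of the elements whose wings contain a vertex of $Q$ that is not a base vertex. Then $|X|\le|Q|<7m^{13}$. So some remaining coordinate $j$ is open for $X$ and lies in the support of no base vertex of $Q$.

Let $C$ be a halfspace of $\Gamma$ witnessing that $j$ is open. Its complement is convex and therefore contains $P_{\varphi_j(x)}$ for all $x\in X$. By Lemma 8, $\{y\in V(G)\mid y_j\in C\}$ is a halfspace of $G$. It contains a base vertex and avoids $Q$. Hence $\mathrm{hit}(G)>LH/8$. $\square$
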